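# Relative error and optimal high-probability bounds for stochastic gradient descent on support vector machines

Claude

*Autonomous unpublished manuscript*

## Abstract

On a non-smooth, $\lambda$-strongly convex function, stochastic gradient descent with non-uniform or suffix averaging reaches error $\varepsilon$ with probability $1-\delta$ in $O(\log(1/\delta)/(\lambda\varepsilon))$ steps. This is optimal in general. We show that it is not the true rate for the standard example, the regularized support vector machine. If $f^*\le 1$ is the optimal value and $\varepsilon\le f^*$, the unmodified algorithm needs only
$$O\left(\frac{f^*}{\lambda\varepsilon}\left(1+\frac{\log(1/\delta)}{\sqrt{1+\varepsilon/\lambda}}\right)\right)$$
steps, plus a burn-in of $\log(1/f^*)/\lambda$ steps for the non-uniform average. Thus its error is relative to $f^*$, and for $\varepsilon\ge\lambda$ the tail decays exponentially in $\varepsilon^{3/2}$. We prove a matching lower bound for all algorithms that use independent samples. Finally, we show that the final iterate and the uniform average can require polynomially more steps.

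## 1 Introduction

Stochastic gradient descent (SGD) is commonly run with one of four return strategies: the final iterate, the uniform average, the average of the last half of the iterates (the suffix average), or the average giving iterate $t$ a weight proportional to $t$ (the non-uniform average). On Lipschitz, $\lambda$-strongly convex functions, the last two have error $O(\log(1/\delta)/(\lambda T))$ with probability $1-\delta$ after $T$ steps [8, 9]. The first two lose a logarithmic factor.

The bound for the non-uniform average is due to Harvey, Liaw and Randhawa [9]. They show that it is tight using a quadratic function and a specially chosen noise sequence. Their experiments concern a different problem: the support vector machine (SVM) on $m$ data points, with $\lambda=1/m$. Over a thousand trials, the non-uniform and suffix averages are visibly better concentrated than the other two strategies.

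The general theory says rather little about this setting. The SVM objective equals $1$ at the origin, and on nearly separable data its minimum $f^*$ can be of order $1/m$. The general bound then requires order $m$ passes over the data to guarantee even a constant-factor approximation. For a fixed number of passes, the confidence it offers does not improve with $m$.

What is the true tail of the error of SGD on an SVM? We answer this question, up to absolute constants, for errors below $f^*$.

**Main theoretical results.** The two good averages beat the general bound in two ways. First, their error is multiplicative. They return a $(1+\zeta)$-approximation in $O(\log(1/\delta)/(\lambda\zeta))$ steps, however small $f^*$ is, apart from the burn-in for the non-uniform average. Second, for additive errors $\varepsilon\ge\lambda$, the price of confidence drops by a factor of $\sqrt{\varepsilon/\lambda}$. Neither improvement requires tuning or knowledge of $f^*$. We also prove that no algorithm using independent samples does better.

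**Comparison of return strategies.** On SVMs the gap between the four strategies is polynomial. Let $\lambda=1/m$, and ask for a $2$-approximation with failure probability $m^{-4}$. The non-uniform and suffix averages need $O(\log m)$ passes on every data set. On one-dimensional data with a single mislabelled point, the final iterate needs $\Omega(m)$ passes and the uniform average needs $\Omega(m/\log^3m)$.

### 1.1 Related Work

SGD for SVMs was popularized by Pegasos [17]. Suffix averaging is due to Rakhlin et al. [16] and the non-uniform average to Lacoste-Julien et al. [11], whose telescoping argument we reuse. For general strongly convex functions, the final iterate has error $\Theta(\log(T)/T)$ [8, 18]. De Feo [6] recently showed that no predetermined, horizon-free step sizes remove this logarithm.

**High-probability upper bounds.** Kakade and Tewari [10] combined a regret bound with a variance bound for loss differences to analyze the uniform average. Our proof follows that outline with sharper versions of both ingredients. The idea of bounding a martingale's variance by the quantity being estimated is also central to [8, 9].

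The best bound for general SVMs that we know of is $O(\log(1/\delta)/(\lambda T))$, both for SGD [8, 9] and for the exact empirical minimizer [20]. Later work treats the final iterate in greater generality [12] and gives observable confidence sequences for the non-uniform average [2]. The dependence on $\delta$ can be improved when the noise has large effective dimension [5]. We make no such assumption.

**Bounds that depend on the optimal value.** For smooth non-negative losses, small loss implies small gradient. This yields rates that improve with the optimal value [19, 21]. The hinge loss lacks this property, since its slope is $-1$ all the way to its zero. Small-loss bounds are known for online-to-batch conversion [3], and for classification error measured against hinge loss [4]. Relative accuracy for the SVM objective has been obtained by dividing an additive bound by the objective value [1], or certified after the fact by duality [15].

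Panagiotakopoulos and Tsampouka [15] also observe that SGD on an SVM is a perceptron with a growing margin. We use this view together with Novikoff's counting argument [14], in its form for the hinge loss [7].

## 2 Preliminaries

We absorb each label into its feature vector, so a data point is a vector $a$ with $\|a\|\le1$. Let $\mathcal D$ be a finitely supported distribution of data points, such as the uniform distribution on a data set. None of our upper bounds depends on the dimension or the size of the support. For $\lambda\in(0,1]$, define
$$\ell(w,a)=\max\{0,1-\langle a,w\rangle\},\qquad f(w)=\frac\lambda2\|w\|^2+\mathrm E_{a\sim\mathcal D}[\ell(w,a)].$$
Let $w^*$ be the minimizer, $f^*=f(w^*)$ and $R=\sqrt{f^*/\lambda}$.

We have $f(0)=1$ and $f(w)\ge\frac\lambda2\|w\|^2+\max\{0,1-\|w\|\}\ge\lambda/2$. Hence
$$\lambda/2\le f^*\le1,\qquad R^2\ge1/2,\qquad\|w^*\|\le\sqrt2R,\qquad\ell(w^*,a)\le3R.\tag{1}$$
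Strong convexity gives
$$f(w)-f^*\ge\frac\lambda2\|w-w^*\|^2.\tag{2}$$

We study the algorithm of [9, 11], applied to $f$.

> **Algorithm 1.** SGD for the regularized SVM.
>
> Set $w_1=0$. For $t=1,\dots,T$:
> 1. Draw $a_t\sim\mathcal D$ independently of the past.
> 2. Set $\chi_t=1$ if $\langle a_t,w_t\rangle<1$, and $\chi_t=0$ otherwise.
> 3. Set $\hat g_t=\lambda w_t-\chi_ta_t$ and $w_{t+1}=w_t-\eta_t\hat g_t$, where $\eta_t=\frac2{\lambda(t+1)}$.

The *non-uniform average* is $\sum_{t=1}^T\frac{t}{T(T+1)/2}w_t$. The *suffix average* is the mean of the $w_t$ with $T/2<t\le T$. We write $\mathcal F_t$ for the $\sigma$-field generated by $a_1,\dots,a_t$. Logarithms are natural.

### 2.1 Probability tools

We use three standard facts.

**Lemma 2.1** (Chernoff bound, see [13]). *If $Y_1,\dots,Y_T\in[0,b]$ are independent and $\sum_t\mathrm E[Y_t]\le\mu$, then $\Pr[\sum_tY_t\ge2\mu]\le\exp(-\mu/(3b))$.*

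**Lemma 2.2.** *If $Y_t$ is $\mathcal F_t$-measurable and $|Y_t|\le1$, then with probability at least $1-e^{-x}$,*
$$\sum_{t=1}^T\big(\mathrm E[Y_t\mid\mathcal F_{t-1}]-Y_t\big)\le x+\sum_{t=1}^T\mathrm E[Y_t^2\mid\mathcal F_{t-1}].$$

*Proof.* Since $e^{-y}\le1-y+y^2$ on $[-1,1]$, the variable $\exp(\mathrm E[Y_t-Y_t^2\mid\mathcal F_{t-1}]-Y_t)$ has conditional mean at most $1$. Apply Markov's inequality to the product of these variables. ∎

**Lemma 2.3** (Bretagnolle–Huber, see [22, Lemma 2.6]). *For probability measures $P,P'$ and any event $A$, we have $P(A)+P'(A^c)\ge\frac12\exp(-\mathrm{KL}(P\|P'))$.*

## 3 Main results

Our main result is the following tail bound, proved in Section 4. We have not tried to optimize the constants.

**Theorem 3.1.** *There are absolute constants $C,c>0$ with the following property. Let $0<\varepsilon\le f^*$ and $T\ge Cf^*/(\lambda\varepsilon)$. Suppose that either*

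*(a) $\hat w$ is the suffix average, or*

*(b) $\hat w$ is the non-uniform average and $\lambda T\ge\log(1/f^*)$.*

*Then*
$$\Pr[f(\hat w)-f^*>\varepsilon]\le2\exp\left(-c\cdot\frac{\lambda\varepsilon T}{f^*}\sqrt{1+\frac\varepsilon\lambda}\right).$$

Solving for $T$ gives the bound in the abstract. Two other forms are useful.

**Corollary 3.2.** *Assume (a) or (b), let $\delta\le1/2$, and let $C'$ be a sufficiently large absolute constant.*

*(i) If $0<\zeta\le1$ and $T\ge C'\log(1/\delta)/(\lambda\zeta)$, then $f(\hat w)\le(1+\zeta)f^*$ with probability at least $1-\delta$.*

*(ii) If $\lambda T\ge C'$ and $\log(1/\delta)\le T\sqrt{\lambda f^*}/C'$, then with probability at least $1-\delta$,*
$$f(\hat w)-f^*=O\left(\frac{f^*}{\lambda T}+\min\left\{\frac{f^*\log(1/\delta)}{\lambda T},\ \Big(\frac{f^*\log(1/\delta)}{\sqrt\lambda\,T}\Big)^{2/3}\right\}\right).$$

*Proof.* For (i), take $\varepsilon=\zeta f^*$. For (ii), take $\varepsilon$ to be a large constant multiple of the expression inside $O(\cdot)$. The hypotheses ensure that $\varepsilon\le f^*$. ∎

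**Remark 3.3.** The burn-in in (b) is at most $\log(2/\lambda)/\lambda$ steps. It follows from the other hypothesis whenever $\varepsilon\log(1/f^*)\le f^*$. We do not know whether it is needed for larger $\varepsilon$.

The bound cannot be improved by any algorithm, even one that is told the optimal value. The proof is in Section 5.

**Theorem 3.4.** *Let $0<\lambda\le F\le1/2$, $0<\varepsilon\le10^{-4}F$ and $0<\delta\le1/8$. Consider a possibly randomized algorithm that receives $T$ independent samples from $\mathcal D$ and returns $\hat w$. Suppose that $\Pr[f(\hat w)-f^*>\varepsilon]\le\delta$ for every $\mathcal D$, in any dimension, with $f^*=F$. Then*
$$T=\Omega\left(\frac F{\lambda\varepsilon}\left(1+\frac{\log(1/\delta)}{\sqrt{1+\varepsilon/\lambda}}\right)\right).$$

The other two return strategies do not satisfy Theorem 3.1. The following separation is proved in Section 6.

**Theorem 3.5.** *Let $m$ be sufficiently large and $\lambda=1/m$. Say that a return strategy succeeds at time $T\ge m$ if, on every data set of $m$ points, its output has value at most $2f^*$ with probability at least $1-m^{-4}$. For absolute constants $C,c>0$:*

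*(i) The non-uniform and suffix averages succeed whenever $T\ge Cm\log m$.*

*(ii) The final iterate $w_T$ does not succeed if $T\le cm^2$.*

*(iii) The uniform average does not succeed if $T\le cm^2/\log^3m$.*

## 4 Proof of high probability upper bound

We treat both averages at once. Let $k=1$ for the non-uniform average and $k=2$ for the suffix average. Throughout this section we assume $\varepsilon\le f^*$ and $T\ge2592f^*/(\lambda\varepsilon)$, so in particular $\lambda T\ge1$. When $k=1$ we also assume $\lambda T\ge\log(1/f^*)$.

Define
$$\Delta_t=f(w_t)-f^*,\qquad r_t=\|w_t-w^*\|,\qquad\rho=\sqrt{1+\varepsilon/\lambda},$$
$$X_t=\ell(w_t,a_t)-\ell(w^*,a_t),\qquad d_t=\mathrm E[X_t\mid\mathcal F_{t-1}]-X_t.$$
With the weights $\omega_t=(t/T)^k$, let
$$W=\sum_{t=1}^T\omega_t\in[T/3,T],\qquad Q=\sum_{t=1}^T\omega_t\Delta_t,\qquad Z_T=\sum_{t=1}^T\omega_td_t.$$
Finally, let $\mathcal E$ be the event that $\sum_{t=1}^T\ell(w^*,a_t)\le2Tf^*$.

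The proof rests on two lemmas, which are proved in the subsections below. The first says that the squared stochastic gradients are $O(f^*)$ on average, although individual ones may be of order $1$.

**Lemma 4.1.** *On $\mathcal E$, we have $\omega_tr_t\le10R$ for all $t\le T$, and $\sum_{t=1}^Tt^{k-1}\|\hat g_t\|^2\le108\,T^kf^*$.*

**Lemma 4.2.** *With probability at least $1-2\exp\big(-\frac{\lambda\varepsilon\rho T}{5808f^*}\big)$, the event $\mathcal E$ holds and $Z_T\le Q/4+\varepsilon W/8$.*

**Proof** (of Theorem 3.1). The function $f_t(w)=\frac\lambda2\|w\|^2+\ell(w,a_t)$ is $\lambda$-strongly convex, and $\hat g_t\in\partial f_t(w_t)$. Also $f_t(w_t)-f_t(w^*)=\Delta_t-d_t$. Therefore
$$\begin{aligned}\Delta_t-d_t&\le\langle\hat g_t,w_t-w^*\rangle-\frac\lambda2r_t^2\\&=\frac{\eta_t}2\|\hat g_t\|^2+\frac{r_t^2-r_{t+1}^2}{2\eta_t}-\frac\lambda2r_t^2\\&=\frac{\|\hat g_t\|^2}{\lambda(t+1)}+\frac\lambda4\Big((t-1)r_t^2-(t+1)r_{t+1}^2\Big).\end{aligned}$$

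Multiply by $t^k$ and sum over $t$. The coefficient of $r_{T+1}^2$ is negative. For $t\le T$, the coefficient of $r_t^2$ is $0$ if $k=1$ and $\frac\lambda4t(t-1)$ if $k=2$. By (2), this term is at most $t^k\Delta_t/2$ in both cases. Dividing by $T^k$ and using Lemma 4.1, we obtain on $\mathcal E$
$$Q-Z_T\le\frac{108f^*}\lambda+\frac Q2.$$
On the event of Lemma 4.2, it follows that
$$Q\le\frac{\varepsilon W}2+\frac{432f^*}\lambda\le\varepsilon W,$$
where the last step uses $W\ge T/3$ and the lower bound on $T$.

If $k=1$, Jensen's inequality bounds the error of the non-uniform average by $Q/W\le\varepsilon$.

If $k=2$, the suffix contains at least $T/2$ iterates, each with $\omega_t\ge1/4$. The error of the suffix average is therefore at most $8Q/T\le8\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/8$ changes only the constants. ∎

### 4.1 Bounding $Z_T$

Lipschitz continuity bounds the second moment of a loss difference at distance $r$ by $r^2$. For the SVM there is a better bound. Its linear growth for $r\ge1$ is the source of the exponent $3/2$.

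**Lemma 4.3.** *Fix $w$, and let $r=\|w-w^*\|$, $\Delta=f(w)-f^*$ and $X=\ell(w,a)-\ell(w^*,a)$ with $a\sim\mathcal D$. Then $|X|\le r$ and*
$$\mathrm E[X^2]\le4f^*\min\{r,r^2\}+2r\Delta.$$

**Proof** (of Lemma 4.2). Let $K=f^*/(\lambda\rho)=R^2/\rho$. By (1) and $\varepsilon\le f^*$, we have $\rho^2\le1+R^2\le3R^2$. Hence $R\le\sqrt3K$. Lemma 2.1 and (1) give
$$\Pr[\mathcal E^c]\le\exp\Big(-\frac{Tf^*}{9R}\Big)\le\exp\Big(-\frac{\varepsilon T}{16K}\Big).\tag{3}$$

For every $r\ge0$ we have $\min\{r,r^2\}\le r^2/\rho+\rho-1$. Indeed:

- if $r\le1$, then $r^2-r^2/\rho\le1-1/\rho\le\rho-1$;
- if $1\le r\le\rho$, then $r-r^2/\rho=\frac r\rho(\rho-r)\le\rho-1$;
- if $r\ge\rho$, then $r\le r^2/\rho$.

Since $\rho-1\le(\rho^2-1)/\rho=\varepsilon/(\lambda\rho)$, inequality (2) yields
$$f^*\min\{r_t,r_t^2\}\le K(2\Delta_t+\varepsilon).$$

Let $I_t$ be the indicator of $\omega_tr_t\le10R$, which is $\mathcal F_{t-1}$-measurable. Note that $10R\le18K$. By Lemma 4.3 and $\omega_t\le1$,
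$$I_t\,\omega_t^2\,\mathrm E[X_t^2\mid\mathcal F_{t-1}]\le4K\omega_t(2\Delta_t+\varepsilon)+36K\omega_t\Delta_t=K\omega_t(44\Delta_t+4\varepsilon).$$

Set $\theta=1/(176K)$ and $Y_t=\theta I_t\omega_tX_t$, so that $|Y_t|\le1$. Apply Lemma 2.2 with $x=\theta\varepsilon W/11\ge\varepsilon T/(5808K)$, and divide by $\theta$. With probability at least $1-e^{-x}$,
$$\sum_{t=1}^TI_t\omega_td_t\le\frac{\varepsilon W}{11}+\frac Q4+\frac{\varepsilon W}{44}\le\frac Q4+\frac{\varepsilon W}8.$$
On $\mathcal E$, Lemma 4.1 shows that every $I_t$ equals $1$, so the left side is $Z_T$. A union bound with (3) finishes the proof. ∎

**Proof** (of Lemma 4.3). The slopes of the hinge lie in $[-1,0]$. So $X=-\alpha'\langle a,w-w^*\rangle$ for some $\alpha'=\alpha'(a)\in[0,1]$, and $|X|\le r$. Losses are non-negative, so $\mathrm E|X|\le f(w)+f^*=2f^*+\Delta$. Thus
$$\mathrm E[X^2]\le2f^*r+r\Delta.\tag{4}$$

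Since $0\in\partial f(w^*)$, there is $\alpha=\alpha(a)\in[0,1]$ such that $-\alpha a$ is a subgradient of $\ell(\cdot,a)$ at $w^*$ and $\mathrm E[\alpha a]=\lambda w^*$. Here $\alpha=1$ if $\langle a,w^*\rangle<1$, and $\alpha=0$ if $\langle a,w^*\rangle>1$. Hence $\ell(w^*,a)=\alpha(1-\langle a,w^*\rangle)$. Taking expectations gives the classical duality identity
$$\mathrm E[\alpha]=\mathrm E[\ell(w^*,a)]+\lambda\|w^*\|^2\le2f^*.$$

Let $D=X+\alpha\langle a,w-w^*\rangle=(\alpha-\alpha')\langle a,w-w^*\rangle$. Then $D\le r$, and $D\ge0$ by the subgradient inequality. Moreover,
$$\mathrm E[D]=\Delta-\frac\lambda2\big(\|w\|^2-\|w^*\|^2\big)+\lambda\langle w^*,w-w^*\rangle=\Delta-\frac\lambda2r^2\le\Delta.$$
Now $X^2\le2\alpha^2r^2+2D^2\le2\alpha r^2+2rD$, so $\mathrm E[X^2]\le4f^*r^2+2r\Delta$. Together with (4), this proves the lemma. ∎

### 4.2 Bounding the gradients

We count the steps with $\chi_t=1$ as one counts the mistakes of a perceptron. Define
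$$S_t=\sum_{i\le t}i\chi_ia_i,\qquad M_t=\sum_{i\le t}i\chi_i,\qquad H_t=\sum_{i\le t}i\,\ell(w^*,a_i).$$
The update rule reads $t(t+1)w_{t+1}=t(t-1)w_t+\frac{2t}\lambda\chi_ta_t$. Therefore
$$S_t=\frac{\lambda t(t+1)}2\,w_{t+1}\qquad(t\ge0).\tag{5}$$

**Claim 4.4.** *For all $t$, we have $\|S_t\|^2\le t(1+\lambda t)M_t$ and $M_t\le2H_t+2R^2t(1+\lambda t)$.*

*Proof.* If $\chi_i=1$, then $\langle a_i,w_i\rangle<1$, and (5) gives $\langle a_i,S_{i-1}\rangle\le\lambda i(i-1)/2$. Hence
$$\|S_i\|^2-\|S_{i-1}\|^2\le\chi_i\big(\lambda i^2(i-1)+i^2\big)\le i\chi_i\cdot i(1+\lambda i).$$
Summing over $i\le t$ proves the first inequality.

Next, $\langle a_i,w^*\rangle\ge1-\ell(w^*,a_i)$, so $\langle S_t,w^*\rangle\ge M_t-H_t$. By Cauchy–Schwarz and (1),
$$M_t\le H_t+\sqrt{2R^2t(1+\lambda t)M_t}\le H_t+\frac{M_t}2+R^2t(1+\lambda t).$$
Rearranging proves the second inequality. ∎

**Proof** (of Lemma 4.1). On $\mathcal E$ we have $H_t\le2tTf^*$. Also $1+\lambda t\le2\lambda T$. Claim 4.4 therefore gives
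$$M_t\le8tTf^*,\qquad\|S_t\|\le4\lambda tTR.\tag{6}$$
By (5), $t\|w_t\|\le8TR$. Hence $\omega_tr_t\le\frac tT(\|w_t\|+\|w^*\|)\le10R$.

We turn to the gradients. Since $\|S_t\|\le M_t\le t(t+1)/2$, equation (5) gives $\lambda\|w_{t+1}\|\le\frac{2M_t}{t(t+1)}\le1$. Consequently
$$\|\hat g_t\|^2\le2\chi_t+2\lambda^2\|w_t\|^2,\qquad\lambda^2\|w_{t+1}\|^2\le\frac{2M_t}{t(t+1)}.\tag{7}$$

For $k=2$, (6) and (7) give
$$\sum_{t=1}^Tt\|\hat g_t\|^2\le2M_T+4\sum_{t<T}\frac{M_t}t\le48T^2f^*.$$

For $k=1$, let $N=\sum_{t=1}^T\chi_t$. Summation by parts gives
$$N=\frac{M_T}T+\sum_{t<T}\frac{M_t}{t(t+1)},$$
so (7) implies $\sum_t\|\hat g_t\|^2\le6N$. By Claim 4.4 and $M_t\le t(t+1)$,
$$\frac{M_t}{t(t+1)}\le\frac{2H_t}{t(t+1)}+2f^*+2\min\Big\{1,\frac{R^2}{t+1}\Big\}.$$
We sum the three terms over $t<T$. Since $\sum_{t\ge i}\frac1{t(t+1)}=\frac1i$, the first contributes at most $2\sum_i\ell(w^*,a_i)\le4Tf^*$. The second contributes at most $2Tf^*$. As $T\ge1/\lambda\ge R^2$, the third contributes at most
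$$2\int_0^T\min\{1,R^2/u\}\,du=2R^2\big(1+\log(\lambda T)+\log(1/f^*)\big)\le4R^2\lambda T=4Tf^*.$$
This is the only use of the burn-in assumption. Adding $M_T/T\le8Tf^*$ gives $N\le18Tf^*$, as required. ∎

## 5 Proof of high probability lower bound

We hide a sign vector in a group of misclassified points. An extra coordinate pushes these points far enough past the margin that their losses are linear on the region containing all the candidate minimizers. A longer push increases their loss, so they must be rarer, and rarer points carry less gradient noise. This trade-off matches Lemma 4.3.

**Setup of the lower bound.** Fix an integer $n\ge1$ and a number $r>0$, and let $s=\max\{1,r\}$. Assume
$$\lambda s^2\le F,\qquad n\lambda r^2\le F,\qquad12\,n\lambda rs\le F.\tag{8}$$
Define $\varphi$ and $\kappa$ by
$$\varphi\Big(1+\frac s2\Big)=F-\frac{\lambda s^2}2+\frac{n\lambda r^2}2,\qquad\kappa=\frac{2n\lambda r}\varphi.$$
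It follows from (8) that
$$\varphi\ge\frac F{3s},\qquad\kappa\le\frac12,\qquad\lambda s^2+\varphi\Big(1+\frac s2\Big)\le2F\le1.\tag{9}$$

**Definition of the data.** Let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$. For $\sigma\in\{\pm1\}^n$, the distribution $\mathcal D_\sigma$ places

- mass $1-\varphi$ on $e_0/s$, and
- mass $\frac\varphi{2n}(1+b\kappa\sigma_j)$ on $(be_j-e_0)/2$, for each $1\le j\le n$ and $b\in\{\pm1\}$.

**Claim 5.1.** *Under $\mathcal D_\sigma$, the minimizer of $f$ is $w^\sigma=se_0+r\sum_j\sigma_je_j$, and $f^*=F$.*

*Proof.* At $w^\sigma$, the point $e_0/s$ has margin exactly $1$. All other points have margin at most $(r-s)/2\le0$. Their sum, weighted by their masses, is
$$v=-\frac\varphi2e_0+\lambda r\sum_j\sigma_je_j.$$
Thus $\lambda w^\sigma=v+\alpha(1-\varphi)e_0/s$ with $\alpha=(\lambda s^2+\varphi s/2)/(1-\varphi)$. By (9), $\alpha\in[0,1]$, so $0\in\partial f(w^\sigma)$. Finally,
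$$f(w^\sigma)=\frac\lambda2(s^2+nr^2)+\varphi-\langle v,w^\sigma\rangle=\frac{\lambda s^2}2-\frac{n\lambda r^2}2+\varphi\Big(1+\frac s2\Big)=F.\qquad∎$$

Let $J$ be the number of indices $j\ge1$ with $\sigma_j\hat w_j\le0$. By (2) and Claim 5.1,
$$f(\hat w)-f^*\ge\lambda r^2J/2.\tag{10}$$
We bound $J$ by Assouad's method [22].

**Claim 5.2.** *If $\sigma$ is uniformly random, then $\mathrm E[J]\ge\frac n4\exp(-36\,Tn\lambda^2r^2s/F)$.*

*Proof.* Suppose $\sigma$ and $\sigma'$ differ only in coordinate $j$. By (9),
$$\mathrm{KL}(\mathcal D_\sigma\|\mathcal D_{\sigma'})=\frac{\varphi\kappa}n\log\frac{1+\kappa}{1-\kappa}\le\frac{3\varphi\kappa^2}n=\frac{12n\lambda^2r^2}\varphi\le\frac{36n\lambda^2r^2s}F.$$
The divergence for $T$ samples is $T$ times this, and the algorithm's own randomness adds nothing. Apply Lemma 2.3 to the event $\hat w_j\le0$, average over the other signs, and sum over $j$. ∎

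**Proof** (of Theorem 3.4). We use two choices of $(n,r)$.

First take $n=1$ and $r=2\sqrt{\varepsilon/\lambda}$. Then $\lambda r^2\le\lambda s^2=\max\{\lambda,4\varepsilon\}\le F$, and $12\lambda rs\le24\sqrt{\varepsilon F}\le F$. So (8) holds. By (10), the error is at least $2\varepsilon$ when $J=1$. Claim 5.2 then gives
$$\delta\ge\tfrac14\exp(-144\,T\lambda\varepsilon s/F).$$
Since $s\le2\sqrt{1+\varepsilon/\lambda}$ and $\log\frac1{4\delta}\ge\frac13\log\frac1\delta$, we obtain
$$T\ge\frac F{864\lambda\varepsilon}\cdot\frac{\log(1/\delta)}{\sqrt{1+\varepsilon/\lambda}}.$$

Next take $n=\lceil32\varepsilon/\lambda\rceil$, and define $r$ by $n\lambda r^2=32\varepsilon$. Then $r\le1$, $s=1$ and $n\lambda\le2F$. Hence $12n\lambda r\le96\sqrt{\varepsilon F}\le F$, and (8) holds. By (10), error at most $\varepsilon$ forces $J\le n/16$. So $\mathrm E[J]\le n/16+\delta n\le3n/16$, and Claim 5.2 gives
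$$T\ge\frac{F\log(4/3)}{1152\lambda\varepsilon}.$$
Averaging the two lower bounds proves the theorem. ∎

## 6 The final iterate and the uniform average

The final iterate is sensitive to the last few samples, and the uniform average is sensitive to the first. A single one-dimensional family shows both effects.

**Claim 6.1.** *Let $\beta\in(0,1]$. Let $\mathcal D$ place mass $1-p$ on $\beta$ and mass $p$ on $-1$. Suppose that $\nu:=\lambda/\beta^2+p(1+1/\beta)\le1/2$. Then $f^*\le\nu$, and the following hold.*

*(a) If $\beta=1$ and $j$ is an integer with $3\le j\le T/2$, then with probability at least $p^j$,*
$$f(w_T)-f^*\ge\min\Big\{\frac12,\frac{j-2}{\lambda T}\Big\}.$$

*(b) If $T\ge2$ and $\beta=1/(4\log T)$, then with probability at least $p$,*
$$f\Big(\frac1T\sum_{t=1}^Tw_t\Big)-f^*\ge\frac1{16\lambda T\log T}.$$

*Proof.* The subdifferential of $f$ at $1/\beta$ is $[-\beta(1-\nu),\ \lambda/\beta+p]$. Hence $w^*=1/\beta$ and $f^*=\nu-\lambda/(2\beta^2)$. The left endpoint also gives
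$$f(w)-f^*\ge(1-\beta w)/2\qquad\text{whenever }\beta w\le1.\tag{11}$$

Every trajectory satisfies
$$\beta w_t\le1+\frac{2\beta^2}{\lambda t}.\tag{12}$$
This is clear for $t=1$. If $a_t=\beta$ and $\chi_t=1$, then $\beta w_t<1$, so $\beta w_{t+1}\le1+\beta^2\eta_t$. Otherwise $w_{t+1}\le\frac{t-1}{t+1}w_t$. Both cases preserve (12).

For (a), suppose $a_{T-j}=\dots=a_{T-1}=-1$. By (12), $w_{T-j}\le1+4/(\lambda T)$. During these $j$ steps, a positive iterate decreases by at least $2/(\lambda T)$, and a non-positive iterate stays non-positive. Thus $w_T\le\max\{0,\,1-2(j-2)/(\lambda T)\}$. Now apply (11).

For (b), suppose $a_1=-1$, so that $w_2=-1/\lambda$. Using (12) for $t\ge3$,
$$\beta\sum_{t=1}^Tw_t\le T-\frac\beta\lambda+\frac{2\beta^2\log T}\lambda=T-\frac\beta{2\lambda}.$$
Divide by $T$ and apply (11). ∎

**Proof** (of Theorem 3.5). Part (i) follows from Corollary 3.2(i) with $\zeta=1$, together with Remark 3.3.

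For the other parts, take $m-1$ copies of $\beta$ and one copy of $-1$, so that $p=\lambda=1/m$.

With $\beta=1$ we have $f^*\le3/m$. By Claim 6.1(a) with $j=3$, the final iterate has error at least $\min\{1/2,m/T\}$ with probability at least $m^{-3}$. This exceeds $f^*$ when $T<m^2/3$.

With $\beta=1/(4\log T)$ and $T\le m^2$, we have $f^*\le\nu=O(\log^2(m)/m)$. By Claim 6.1(b), the uniform average has error at least $m/(32T\log m)$ with probability at least $1/m$. This exceeds $f^*$ when $T\le cm^2/\log^3m$. ∎

**Remark 6.2.** The final iterate is also less concentrated when $f^*$ is of constant order. Take $\lambda=1/m$, $\beta=1$ and $p=1/8$, so that $f^*\ge1/4$. Fix $\varepsilon<1/4$ and a sufficiently large constant number of passes $T/m$. By Claim 6.1(a), the final iterate has error above $\varepsilon$ with a probability that stays bounded away from zero as $m\to\infty$. By Theorem 3.1, the corresponding probability for the non-uniform and suffix averages is $\exp(-\Omega(\sqrt m))$. This agrees qualitatively with the difference in concentration observed in [9].
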